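# Small Batches Remove Local Minima: A Sharp Batch-Size Threshold for Stochastic Levenberg-Marquardt on Gaussian Frozen-Flow Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subsampling is usually viewed as a way to make the Levenberg-Marquardt (LM) method cheaper. We show that it can also turn LM into a global optimizer. We study velocity estimation problems in $d$ normalized variables, in which each residual compares two displacements of a stationary Gaussian pattern over a uniformly distributed time lag. On this class, Stochastic LM (SLM) with batch size $b$ descends, on average, an explicit objective that depends on $b$. With suitably decreasing step sizes and regularization, SLM converges almost surely to the global minimizer, on every problem of the class and from every starting point, if and only if $b\le d+1$. For noiseless data and $b\le d/2-1$, the expected number of residuals needed is linear in $d$ and in the initial distance, and logarithmic in the accuracy. In high dimension, the linear term is optimal among methods that evaluate each sampled residual at one point. We also prove convergence with high probability for $b\le d$ when SLM samples individual Fourier entries of a multi-layer turbulence covariance. That result assumes known layer strengths, rationally independent altitudes, wide baselines, and small steps and regularization.**

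***Index Terms*—Stochastic Levenberg-Marquardt, Batch size, Global convergence, Spurious local minima, Frozen flow, Adaptive optics.**

## I. Introduction

Nonlinear least-squares problems often have many local minima, and the Levenberg-Marquardt (LM) method can stop at any of them. Hong et al. [1] proposed a Stochastic LM (SLM) method that forms both the gradient and the Gauss-Newton matrix from one random batch of residuals. They used it to identify turbulence strengths and wind velocities for adaptive optics. Their analysis gives the same stationarity bound as stochastic gradient descent (SGD). It leaves open how the method depends on the batch size, and dependence on the starting point is examined only by experiment.

We show that these two questions are linked. The usual reasoning says that a larger batch is safer because it approximates LM more closely. For frozen-flow problems, in which a velocity is estimated from the displacement of a pattern, the opposite can hold.

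The mechanism is the following. Residuals at long time lags have large gradients and create the local minima, while residuals at short lags carry the long-range information. A least-squares solve with many rows is dominated by the long lags. A solve with at most $d$ rows fits every row exactly, so it ignores their scales. We prove that this removes all spurious stationary points, that the effect survives one extra row, and that two extra rows can destroy it.

Our contributions are listed below. The first three concern stationary Gaussian patterns, uniform lags and normalized variables (Assumptions 1–3).

- We compute the objective that SLM descends on average, for every batch size and every positive regularization.
- We prove that SLM with decreasing steps and regularization finds the global minimizer of every problem in the class, from every start, if and only if $b\le d+1$. The data may be noisy. SGD with square-summable steps lacks this property at every batch size.
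- For noiseless data and $b\le d-2$, we bound the number of iterations at a constant step size. For $b\le d/2-1$ we give a lower bound that matches the leading term in high dimension.
- For an idealized turbulence model with known strengths, generic altitudes and wide baselines, we prove convergence with high probability when $b\le d$ individual Fourier entries are sampled and the steps and regularization are small.

Section II states the problem and reviews related work. Section III proves the threshold, and Section IV gives the complexity bounds. Section V treats the astronomy application, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Statement and Related Work

### Problem Statement

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\tfrac12\,\mathbb E\big[F(x)^2\big],\qquad F(x)=\phi(\tau x)-\phi(\tau x^\star)-\nu. \tag{1}$$

A residual is specified by a random pattern $\phi:\mathbb R^d\to\mathbb R$, a time lag $\tau$ and a noise term $\nu$. The unknown velocity is $x^\star$. We write $e=x-x^\star$, and $\|\cdot\|$ is the Euclidean norm.

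For example, let $C(x)$ be a sum of layers, each translated by its own block of $x$. Suppose that translates of different layers are orthogonal, and let $\phi(x)$ be the inner product of $C(x)$ with a white Gaussian mask. Then $\phi$ is a stationary Gaussian field. Up to an additive constant, $2f$ is the squared misfit $\|C(\tau x)-C(\tau x^\star)\|^2$ averaged over the lags.

The simplest instance is

$$\phi(x)=\sum_{j=1}^d(\alpha_j\cos x_j+\beta_j\sin x_j), \tag{2}$$

with independent standard normal coefficients. For $\tau$ uniform on $[0,T]$ and no noise,

$$f=\sum_j\Big(1-\frac{\sin Te_j}{Te_j}\Big).$$

For large $TR$, this function has about $(TR/\pi)^d$ local minima in the cube $\|e\|_\infty\le R$.

### A. Earlier Work on Stochastic Levenberg-Marquardt Methods

LM [2], [3] regularizes the Gauss-Newton subproblem. Analyses of its stochastic variants [4], [5] and of subsampled Newton methods [6] require the sampled model to be accurate with sufficient probability. On nonconvex problems, results of this kind give stationary points of $f$. Goldshlager, Hu and Lin [7] obtain stationarity with one batch of any size, drawn by squared volume sampling.

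The closest earlier work concerns linear residuals, where SLM is a regularized block Kaczmarz method. Under uniform sampling it is known to solve a *reweighted* problem. See [8] for single rows and [9], [10] for blocks, where the reweighting is treated as a bias to be controlled. Lemma 1 below is a nonlinear counterpart of this observation. Batch-dependent rates for Gaussian sketches of linear systems are given in [11].

Randomness is also known to help by smoothing the objective [12], or by exploring until the right basin is entered [13]. Our mechanism is different, because it acts on the mean step and persists as the step size tends to zero. Global guarantees for Gaussian phase retrieval [14], [15] concern population objectives without spurious local minima. We know of no earlier result in which a batch-size threshold decides whether a stochastic Newton-type method finds the global minimum.

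### B. Levenberg-Marquardt in Velocity Estimation

In tomographic adaptive optics, LM is used to fit a layered model to measured covariances [16], [1]. Wind enters through the frozen-flow hypothesis [17].

Local minima caused by large displacements also occur in seismic inversion, where a standard remedy is to fit coarse scales first [18]. Small-batch SLM has a related effect without being told which residuals are coarse. The weights that we identify could also be imposed by hand on a deterministic method.

## III. Stochastic Levenberg-Marquardt and Its Batch-Dependent Objective

A batch consists of $b$ independent residuals $F_1,\dots,F_b$. At a point $x$, let $\mathbf F\in\mathbb R^b$ be their values and $J\in\mathbb R^{b\times d}$ their Jacobian. The SLM step is

$$s=-(J^\top J+\mu I)^{-1}J^\top\mathbf F. \tag{3}$$

For $\mu=0$ we take $s=-J^+\mathbf F$, where $J^+$ is the pseudoinverse.

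---
**Algorithm 1** Stochastic Levenberg-Marquardt

**Initialization:** choose $x^0$, $b$, and deterministic sequences $\eta_k>0$, $\mu_k\ge0$

1: **for** $k=0,1,\dots$ **do**

2: draw a new batch and compute $s^k$ from (3) at $x^k$ with $\mu=\mu_k$

3: $x^{k+1}=x^k+\eta_ks^k$

4: **end for**

---

**Remark 1.** The fixed-regularization update of [1] has this form. With $n$ residuals and a sampling matrix whose mean is $I$, its step size is the data fraction $b/n$, and its regularization is rescaled by $(b/n)^2$.

Our assumptions are the following.

**Assumption 1.** *(Stationary pattern) $\phi$ is a centered Gaussian field with $C^1$ paths, and*

$$\mathbb E[\phi(x)\phi(y)]=\int\cos\langle\omega,x-y\rangle\,d\Lambda(\omega)$$

*for a finite measure $\Lambda$.*

**Assumption 2.** *(Normalized variables) $\int\omega\omega^\top d\Lambda(\omega)=I$.*

If this matrix is positive definite, a linear change of variables makes it the identity.

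**Assumption 3.** *(Sampling) $\tau$ is uniform on $[0,T]$, $\mathbb E\nu=0$ and $\mathbb E\nu^2=\sigma^2<\infty$. The variables $\phi,\tau,\nu$ are independent.*

Define the structure function

$$D(h)=\tfrac12\mathbb E(\phi(h)-\phi(0))^2=\int(1-\cos\langle\omega,h\rangle)\,d\Lambda(\omega).$$

Then $f(x)=\mathbb E D(\tau e)+\sigma^2/2$. The function $D$ is $C^2$, with $\nabla^2D(0)=I$ and $\|\nabla^2D\|\le1$. Hence, for some $h_0>0$,

$$0\le D(h)\le\tfrac12\|h\|^2,\qquad \|\nabla D(h)\|\le\|h\|,\qquad D(h)\ge\tfrac14\|h\|^2\ \text{ if }\|h\|\le h_0. \tag{4}$$

In particular, $x^\star$ is the unique global minimizer. We call $r=h_0/T$ the resolution.

Row $a$ of $J$ is $\tau_ag_a^\top$, where $g_a=\nabla\phi_a(\tau_ax)$. Differentiating the covariance shows that $g_a$ is standard normal whatever the value of $\tau_a$, and that

$$\mathbb E[F_a\mid g_a,\tau_a]=g_a^\top\nabla D(\tau_ae). \tag{5}$$

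Let $G$ be the matrix with rows $g_a^\top$. For $\mu>0$ set

$$Y_\mu=\Big[g_1^\top\Big(\sum_{a=2}^b\tau_a^2g_ag_a^\top+\mu I\Big)^{-1}g_1\Big]^{-1}.$$

This variable decreases to a limit $Y_0$ as $\mu\downarrow0$. Its law depends on neither $x$ nor $\Lambda$. With $\tau$ uniform and independent of $Y_\mu$, define for $\mu\ge0$

$$\Phi_{b,\mu}(e)=\mathbb E\,\frac{D(\tau e)}{\tau^2+Y_\mu},\qquad w_{b,\mu}(t)=\mathbb E\,\frac{t}{t^2+Y_\mu}. \tag{6}$$

By (4) we may differentiate under the expectation, which gives

$$\nabla\Phi_{b,\mu}(e)=\frac1T\int_0^Tw_{b,\mu}(t)\,\nabla D(te)\,dt. \tag{7}$$

Assumptions 1–3 are in force throughout Sections III and IV.

**Lemma 1.** *(Mean step) For $\mu>0$,*

$$\mathbb E[s]=-\frac bd\nabla\Phi_{b,\mu}(e),\qquad \mathbb E\|s\|^2\le\frac B\mu,\qquad B:=b\Big(\Lambda(\mathbb R^d)+\frac{\sigma^2}4\Big).$$

*Proof.* The second claim follows from $\|s\|\le\|\mathbf F\|/(2\sqrt\mu)$ and $\mathbb EF^2\le4\Lambda(\mathbb R^d)+\sigma^2$.

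By (5) and exchangeability of the rows,

$$\mathbb E[s]=-b\,\mathbb E\big[M(\tau_1)\nabla D(\tau_1e)/\tau_1\big],\qquad M(\tau_1)=\mathbb E\big[(J^\top J+\mu I)^{-1}\tau_1^2g_1g_1^\top\mid\tau_1\big].$$

The law of $G$ is rotation invariant, so $M(\tau_1)$ is a multiple of $I$. By the Sherman-Morrison formula, its trace is $\mathbb E[\tau_1^2/(\tau_1^2+Y_\mu)\mid\tau_1]$. Now use (7). □

**Lemma 2.** *(Vanishing regularization) There is $C_1=C_1(b,d,T)$ such that*

$$\|\nabla\Phi_{b,\mu}(e)-\nabla\Phi_{b,0}(e)\|\le C_1\mu^{1/4}\|e\|.$$

*Proof.* See Appendix A. □

The next lemma is the source of the threshold.

**Lemma 3.** *(Effective weights)*

1. *If $b\le d$, then $Y_0=0$ almost surely and $w_{b,0}(t)=1/t$.*
2. *If $b=d+1$, then $w_{b,0}$ is strictly decreasing.*
3. *If $b\ge d+2$, then $\mathbb E\,Y_0^{-1/2}<\infty$.*

*Proof.* See Appendix B. □

For $b\le d$, the objective $\Phi_{b,0}$ is therefore

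$$\Phi(e):=\mathbb E\big[D(\tau e)/\tau^2\big].$$

Keeping only the lags with $\tau\|e\|\le h_0$ and using (4), we get

$$\Phi(e)\ge\tfrac14\|e\|^2\min\{1,r/\|e\|\}. \tag{8}$$

**Lemma 4.** *(No spurious stationary points) Let $b\le d+1$. For every $R>0$ there is $c_R>0$ such that*

$$\langle e,\nabla\Phi_{b,0}(e)\rangle\ge c_R\|e\|^2\qquad\text{for }\|e\|\le R.$$

*If $b\le d$, then moreover $\langle e,\nabla\Phi(e)\rangle\ge\Phi(e)$ for all $e$.*

*Proof.* The function $w=w_{b,0}$ is $C^1$ on $(0,T]$, and $w(t)\le1/t$. By (4), $w(t)D(te)\to0$ as $t\to0$. Since $\langle e,\nabla D(te)\rangle=\frac{d}{dt}D(te)$, integration by parts in (7) gives

$$T\langle e,\nabla\Phi_{b,0}(e)\rangle=w(T)D(Te)+\int_0^T\big(-w'(t)\big)D(te)\,dt.$$

By Lemma 3, $w$ is strictly decreasing, so both terms are nonnegative. By (4), the first claim holds with

$$c_R=\frac1{4T}\int_0^{\min\{T,\,h_0/R\}}t^2\big(-w'(t)\big)\,dt>0.$$

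For $b\le d$ we have $-w'(t)=1/t^2$, which gives the second claim. □

Thus $\Phi$ is star-convex in the sense of [19], however much $D$ oscillates. The argument extends the classical proof that a positive decreasing function has a nonnegative sine transform.

**Lemma 5.** *(Barriers) Let $b\ge d+2$ and let $\phi$ be the pattern (2). There is $u_0=u_0(b,d,T)>0$ such that, for every $\mu>0$ and every $j$,*

$$\partial_j\Phi_{b,\mu}(e)\le0\qquad\text{whenever } e_j\ge u_0\text{ and }\cos(Te_j)\ge\tfrac12.$$

*Proof.* See Appendix C. □

On these intervals the mean step does not point toward the solution, whatever the regularization.

We call a schedule *admissible* if $\mu_k>0$ and

$$\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2/\mu_k<\infty,\qquad \sum_k\eta_k\mu_k^{1/4}<\infty.$$

An example is $\eta_k=(k+1)^{-1}$, $\mu_k=(k+1)^{-1/2}$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $b\le d+1$, and let the schedule be admissible. Then $x^k\to x^\star$ almost surely, for every $x^0\in\mathbb R^d$.*

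*Proof.* We use the Robbins-Siegmund theorem [20]. It states that if nonnegative adapted variables satisfy

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)Z_k+\beta_k-\gamma_k$$

with $\sum\alpha_k<\infty$ and $\sum\beta_k<\infty$, then almost surely $Z_k$ converges and $\sum\gamma_k<\infty$.

By Lemmas 1 and 2,

$$\mathbb E\big[\|e^{k+1}\|^2\mid x^k\big]\le\Big(1+\frac{2bC_1}d\eta_k\mu_k^{1/4}\Big)\|e^k\|^2+\frac{B\eta_k^2}{\mu_k}-\frac{2b}d\eta_k\langle e^k,\nabla\Phi_{b,0}(e^k)\rangle.$$

The inner product is nonnegative by Lemma 4. Hence, almost surely, $\|e^k\|$ converges and the subtracted terms are summable. Each such trajectory is bounded, so Lemma 4 gives $\sum\eta_k\|e^k\|^2<\infty$. Since $\sum\eta_k=\infty$, the limit is zero. □

**Theorem 2.** *Let $\phi$ be the pattern (2), let Assumption 3 hold, and let $b\ge d+2$. There is $C=C(b,d,T,\sigma)$ such that, for any positive schedule with $S=\sum\eta_k^2/\mu_k<\infty$,*

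$$\mathbb P(x^k\to x^\star)\le\frac{CS}{\|x^0-x^\star\|_\infty}\qquad\text{whenever }\|x^0-x^\star\|_\infty\ge C.$$

*The same bound holds for SGD at every batch size, with $S=\sum\eta_k^2$.*

*Proof.* See Appendix D. □

**Corollary 1.** *Fix $d$ and an admissible schedule. Algorithm 1 converges almost surely to the global minimizer, for every problem satisfying Assumptions 1–3 and every starting point, if and only if $b\le d+1$.*

*Proof.* Combine Theorems 1 and 2. □

Both subsampling and the linear solve are needed. SGD lacks the solve and fails by Theorem 2. Deterministic LM on problem (2) is stationary at every local minimum of $f$.

## IV. Complexity with Underdetermined Batches

Without noise, neither regularization nor decreasing steps are needed when $b\le d-2$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\sigma=0$, and let $b\le d-2$. Take $\mu_k=0$ and $\eta_k=(d-b-1)/(2d)$. Then $x^k\to x^\star$ almost surely from every start. If $\|e^0\|\le R$ and $0<\epsilon\le R$, the first iteration $K_\epsilon$ with $\|e^k\|\le\epsilon$ satisfies*

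$$\mathbb E K_\epsilon\le\frac{8d^2}{b(d-b-1)}\Big(1+\frac{2R}r+2\log\frac R\epsilon\Big).$$

*Proof.* See Appendix E. □

For $b\le d/2-1$, the expected number of residuals used is at most

$$16d\,\big(1+2R/r+2\log(R/\epsilon)\big).$$

The pattern enters this bound only through $r$. In particular, the bound is polynomial for problem (2), which has exponentially many local minima. The term $dR/r$ cannot be improved in general.

**Theorem 4.** *Let Assumptions 1–3 hold with $d\ge8$, $\sigma=0$ and $D(h)=1-\exp(-\|h\|^2/2)$, for which we may take $r=1/T$. Consider any randomized method that selects points $z^1,z^2,\dots$ and, after selecting $z^i$, observes $\tau$, $F(z^i)$ and $\nabla F(z^i)$ for one new residual.*

*Suppose that for every $x^\star$ with $\|x^\star\|\le R$, one of $z^1,\dots,z^N$ lies within $R/2$ of $x^\star$ with probability at least $1/2$. Then, for an absolute constant $c>0$,*

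$$N\ge\min\{2^{d/2},\ c\,dR/r\}.$$

*Proof.* See Appendix F. □

SLM is such a method, since it selects each point $b$ times. By Markov's inequality, for $b\le d/2-1$ it attains this bound up to a constant factor whenever $r\le R$ and $dR/r\le2^{d/2}$.

## V. Astronomy Application

### A. Frozen-Flow Turbulence

We now remove the Gaussian mask and sample individual entries. Consider $n_L$ layers with altitudes $h_j$, strengths $c_j>0$ and winds $v_j\in\mathbb R^2$. We treat the altitudes and strengths as known. As noted in [1], fitting the strengths alone is a linear problem.

Take two sensors with angular separation $\theta\in\mathbb R^2$ and an infinite aperture. The real part of their cross-spectrum at frequency $\xi\in\mathbb R^2$ and lag $\tau$ is

$$C(v;\xi,\theta,\tau)=W(\|\xi\|)\sum_{j=1}^{n_L}c_j\cos\langle\xi,\,h_j\theta+\tau v_j\rangle, \tag{9}$$

where $W$ is the turbulence spectrum seen by the sensors. A residual is $F=C(v;\xi,\theta,\tau)-C(v^\star;\xi,\theta,\tau)-\nu$. We run Algorithm 1 in the scaled variables $x_j=c_jv_j$, so $d=2n_L$.

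**Assumption 4.** *(Entry sampling) The variables $\xi,\theta,\tau,\nu$ are independent, with $\tau$ and $\nu$ as in Assumption 3. The law of $\xi$ is rotation invariant and supported in a compact annulus excluding the origin, on which $W$ is continuous and positive. The baseline $\theta$ is uniform on the disc of radius $\Theta$ centered at the origin. The altitudes are linearly independent over the rationals.*

### B. Identification of the Winds

**Theorem 5.** *Let Assumption 4 hold, and let $b\le d$, $R>0$ and $\delta\in(0,1)$. For every sufficiently small fixed $\mu>0$ there are $\Theta_0,S_0>0$ with the following property. If*

$$\Theta\ge\Theta_0,\qquad \|x^0\|,\|x^\star\|\le R,\qquad \sum\eta_k=\infty,\qquad \sum\eta_k^2\le S_0,$$

*then $x^k\to x^\star$ with probability at least $1-\delta$.*

*Proof.* See Appendix G. □

**Remark 2.** The full objective can have spurious local minima in this setting. Take $\|\xi\|=1$. By the equidistribution shown in Appendix G, as $\Theta\to\infty$ the objective converges locally uniformly to

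$$\frac{\sigma^2}2+\frac{W(1)^2}2\sum_jc_j^2\,q\big(T\|v_j-v_j^\star\|\big),\qquad q(u)=1-\frac1u\int_0^u\mathcal J_0,$$

where $\mathcal J_0$ is the Bessel function. The expression $u^2q'(u)=\int_0^u\mathcal J_0-u\mathcal J_0(u)$ changes sign infinitely often, because its first term is bounded and its second oscillates with growing amplitude. So the analytic function $q$ has strict local minima at which $q>0$. The corresponding products of circles are compact sets of local minimizers, with strictly larger values around them. For large $\Theta$, the full objective has a spurious local minimum near any given one of these sets.

## VI. Conclusion

For stationary Gaussian patterns with uniform lags and normalized variables, the batch size determines which objective SLM descends. The unregularized objective has no spurious stationary point when $b\le d+1$, and under admissible schedules this threshold is exact for global convergence on the whole class. Underdetermined batches also identify the winds in the idealized turbulence model of Section V.

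The results use lags arbitrarily close to zero. They do not cover gain-ratio updates of $\mu$, joint estimation of strengths and winds, or narrow baselines, and the constants in Theorem 5 are not explicit. The astronomy experiments of [1] use batches far above the threshold, so our theorems describe a different operating regime. We have not tested that regime numerically.

## Appendix

### A. Proof for Lemma 2

Let $\ell_\mu=\tau_1^2/(\tau_1^2+Y_\mu)$, so that $\ell_\mu\le\ell_0$. By (4), the difference of the two gradients has norm at most $\|e\|\,\mathbb E[\ell_0-\ell_\mu]$.

The variable $\ell_\mu$ is the first diagonal entry of $J(J^\top J+\mu I)^{-1}J^\top$. Let $\sigma_i$ be the $\min\{b,d\}$ singular values of $J$, which are positive almost surely. Taking traces,

$$\mathbb E[\ell_0-\ell_\mu]=\frac1b\,\mathbb E\sum_i\frac\mu{\sigma_i^2+\mu}\le\mu^{1/4}\,\mathbb E\,\sigma_{\min}(J)^{-1/2}.$$

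It remains to show that the last expectation is finite. We have $\sigma_{\min}(J)\ge\sigma_{\min}(G)\min_a\tau_a$, with independent factors, and $\mathbb E\tau^{-1/2}<\infty$.

Also $\sigma_{\min}(G)^{-2}\le\|G^+\|_F^2=\sum_i\rho_i^{-2}$. Here $\rho_i$ is the distance from row $i$ to the span of the other rows if $b\le d$, and the analogous distance for columns otherwise. Each $\rho_i$ has a chi distribution with $|b-d|+1$ degrees of freedom, so $\mathbb E\rho_i^{-1/2}<\infty$. □

### B. Proof for Lemma 3

Let $A=\sum_{a\ge2}\tau_a^2g_ag_a^\top$.

*Case $b\le d$.* The matrix $A$ is singular, and $g_1$ almost surely has a nonzero component $g_1'$ in its kernel. Hence $Y_\mu\le\mu/\|g_1'\|^2\to0$.

*Case $b=d+1$.* The left null space of $G$ is a uniformly distributed line. We may take it to be spanned by a standard normal vector $n\in\mathbb R^{d+1}$ independent of the lags. Then $g_1=-\sum_{a\ge2}(n_a/n_1)g_a$. Since $g_2,\dots,g_{d+1}$ form a basis,

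$$\frac1{Y_0}=g_1^\top A^{-1}g_1=\frac{Z^2}{n_1^2},\qquad Z:=\Big(\sum_{a\ge2}\frac{n_a^2}{\tau_a^2}\Big)^{1/2}.$$

The variable $Z$ is independent of $n_1$. Let $p$ be the standard normal density. Substituting $n_1=tZy$ gives

$$w_{b,0}(t)=\mathbb E\int_{\mathbb R}\frac{tZ^2\,p(n_1)}{t^2Z^2+n_1^2}\,dn_1=\mathbb E\Big[Z\int_{\mathbb R}\frac{p(tZy)}{1+y^2}\,dy\Big].$$

This is finite, being at most $1/t$, and it is strictly decreasing in $t>0$.

*Case $b\ge d+2$.* By rotation invariance, $1/Y_0$ has the law of $\|g_1\|^2(A^{-1})_{11}$, with independent factors.

Write $A=G'^\top\Delta^2G'$, where $G'$ has rows $g_2^\top,\dots,g_b^\top$ and $\Delta=\operatorname{diag}(\tau_2,\dots,\tau_b)$. Let $\zeta$ be the first column of $G'$. Let $\Pi$ project onto the orthogonal complement of the other columns of $\Delta G'$. Then

$$1/(A^{-1})_{11}=\|\Pi\Delta\zeta\|^2,$$

and $\Pi$ has rank $b-d\ge2$.

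Given $\Delta$ and $\Pi$, this variable has the law of $\sum_i\lambda_in_i^2$. Here the $n_i$ are independent standard normals, and $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $\Delta^2$ compressed to the range of $\Pi$. By interlacing, $\lambda_i\ge\tau_{(i)}^2$, where $\tau_{(i)}$ is the $i$th smallest lag in $\Delta$. Hence

$$\sum_i\lambda_in_i^2\ge2\tau_{(1)}\tau_{(2)}|n_1n_2|,$$

and therefore

$$\mathbb EY_0^{-1/2}\le\mathbb E\|g_1\|\,\big(\mathbb E|n_1|^{-1/2}\big)^2\sum_{2\le a<a'\le b}\mathbb E(\tau_a\tau_{a'})^{-1/2}<\infty.\qquad\square$$

### C. Proof for Lemma 5

For the pattern (2), $D(h)=\sum_j(1-\cos h_j)$. Put $u=e_j>0$ and $\kappa_Y(t)=t/(t^2+Y)$. By (7) and integration by parts,

$$Tu\,\partial_j\Phi_{b,\mu}(e)=-w_{b,\mu}(T)\cos(Tu)+\mathbb E\int_0^T\kappa_{Y_\mu}'(t)\cos(tu)\,dt. \tag{10}$$

We bound the last integral in two ways. First, $\kappa_Y$ rises from $0$ to $1/(2\sqrt Y)$ and then decreases to $0$. So the integral is at most $Y^{-1/2}$ in absolute value. Second, $\kappa_Y'$ decreases from $1/Y$ to $-1/(8Y)$ and then increases to $0$. Another integration by parts therefore gives the bound $3/(uY)$.

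The last term of (10) is thus at most

$$E_\mu(u):=\mathbb E\min\{Y_\mu^{-1/2},\,3/(uY_\mu)\}.$$

It suffices to find $u_0$ such that $E_\mu(u)\le\frac12w_{b,\mu}(T)$ for all $u\ge u_0$ and all $\mu>0$.

- If $\mu\le1$, then $w_{b,\mu}(T)\ge w_{b,1}(T)>0$ and $E_\mu(u)\le E_0(u)$. By Lemma 3 and dominated convergence, $E_0(u)\to0$ as $u\to\infty$.
- If $\mu\ge1$, then $\mu/\|g_1\|^2\le Y_\mu\le\mu Y_1$. Hence $E_\mu(u)\le3d/(u\mu)$ and $w_{b,\mu}(T)\ge w_{b,1}(T)/\mu$.

One value of $u_0$ therefore serves both cases. □

### D. Proof for Theorem 2

Choose $j$ with $|e_j^0|=\|e^0\|_\infty$. Since $\partial_j\Phi_{b,\mu}$ is odd in $e_j$, we may assume $e_j^0>0$.

The set $\{u:\cos Tu\ge1/2\}$ is a periodic union of intervals of length $2\pi/(3T)$. Let $m$ be the number of them contained in $[u_0,e_j^0]$. For $e_j^0$ large, $m\ge Te_j^0/(4\pi)$.

Choose a nonincreasing $C^2$ function $\Psi:\mathbb R\to[0,1]$ that drops by $1/m$ on each of these intervals and is constant elsewhere. We can arrange $|\Psi''|\le C_0T^2/m$ with $C_0$ absolute. Then $\Psi(e_j^0)=0$, and $\Psi=1$ on $(-\infty,u_0]$.

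By Lemmas 1 and 5, $\Psi'(e_j^k)\,\mathbb E[s_j^k\mid x^k]\le0$. Taylor's formula and Lemma 1 give

$$\mathbb E\Psi(e_j^{k+1})\le\mathbb E\Psi(e_j^k)+\frac{C_0T^2B}{2m}\,\frac{\eta_k^2}{\mu_k}.$$

If $x^k\to x^\star$, then $\Psi(e_j^k)\to1$. Summing and applying Fatou's lemma gives

$$\mathbb P(x^k\to x^\star)\le\frac{C_0T^2BS}{2m}.$$

For SGD the mean direction is $-\nabla f$, and with $u=e_j$,

$$\partial_jf=\frac{\sin Tu-Tu\cos Tu}{Tu^2}.$$

This is nonpositive when $Tu\ge2$ and $\cos Tu\ge1/2$. Moreover, $\mathbb E\|F\nabla F\|^2$ is bounded uniformly in $x$. The same argument applies. □

### E. Proof for Theorem 3

Since $J$ has full row rank, rescaling its rows does not change the step. Thus $s=-G^+y$, where $y_a=F_a/\tau_a$.

Put $m(\tau)=\nabla D(\tau e)/\tau$. Its mean is $\bar m=\nabla\Phi(e)$. Let $\Sigma$ be its covariance matrix, and set

$$v=\mathbb E\big[2D(\tau e)/\tau^2-\|m(\tau)\|^2\big].$$

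The quantity in brackets is the variance of $y_a$ given $(g_a,\tau_a)$, so $v\ge0$. By construction,

$$\|\bar m\|^2+\operatorname{tr}\Sigma+v=2\Phi(e).$$

Given $G$, the $y_a$ are independent, with means $g_a^\top\bar m$ and variances $g_a^\top\Sigma g_a+v$. Also $\mathbb E[G^+G]=(b/d)I$. With $H=(GG^\top)^{-1}$, it follows that

$$\mathbb E\|s\|^2=\frac bd\|\bar m\|^2+b\,\mathbb E\big[H_{11}(g_1^\top\Sigma g_1+v)\big].$$

Now $1/H_{11}$ is the squared distance from $g_1$ to the span of the other rows, a $\chi^2_{d-b+1}$ variable. The remaining part of $\|g_1\|^2$ is an independent $\chi^2_{b-1}$ variable. Using rotation invariance,

$$\mathbb EH_{11}=\frac1{d-b-1},\qquad \mathbb E[H_{11}g_1g_1^\top]=\frac1d\Big(1+\frac{b-1}{d-b-1}\Big)I\preceq\frac I{d-b-1}.$$

Hence

$$\mathbb E\|s\|^2\le\frac{2b}{d-b-1}\Phi(e),\qquad \mathbb Es=-\frac bd\nabla\Phi(e).$$

Let $\beta=b(d-b-1)/(2d^2)$. With the chosen step size, Lemma 4 and (8) give

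$$\mathbb E\big[\|e^{k+1}\|^2\mid x^k\big]\le\|e^k\|^2-\beta\,\Phi(e^k)\le\|e^k\|^2-\frac\beta4\,\frac{\|e^k\|^2}{1+\|e^k\|/r}. \tag{11}$$

Almost sure convergence follows from the Robbins-Siegmund theorem.

To bound the hitting time, define the nonnegative, increasing and concave function

$$V(z)=\int_0^z\Big(\frac1{\max\{t,\epsilon^2\}}+\frac1{r\sqrt t}\Big)dt.$$

For $z>\epsilon^2$ we have $V'(z)=(1+\sqrt z/r)/z$. By concavity and (11), $V(\|e^k\|^2)$ decreases in conditional mean by at least $\beta/4$ at each iteration before $K_\epsilon$. Summing gives $\mathbb EK_\epsilon\le4V(R^2)/\beta$. Finally,

$$V(R^2)=1+2\log(R/\epsilon)+2R/r.\qquad\square$$

### F. Proof for Theorem 4

We use a change-of-measure argument of Fano type. Suppose $N\le2^{d/2}$, and draw $x^\star$ uniformly from the ball of radius $R$.

An observation is equivalent to $(\tau,g,F)$. Define a null observation by keeping the law of $(\tau,g)$ and drawing $F\sim\mathcal N(0,2)$ independently. We compare two joint laws of $x^\star$ and the run:

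- Under $Q$, all observations are null.
- Under $P$, observations are true until the first selected point within $R/2$ of $x^\star$, and null from then on.

Let $\mathcal S$ be the event that one of the $N$ points is within $R/2$ of $x^\star$. By hypothesis, $P(\mathcal S)\ge1/2$. Under $Q$ the points are independent of $x^\star$, so $Q(\mathcal S)\le N2^{-d}\le2^{-d/2}$. The data processing inequality gives

$$\mathrm{KL}(P\|Q)\ge P(\mathcal S)\log\frac1{Q(\mathcal S)}-\log2\ge\frac d8\log2.$$

We now bound this divergence from above. Consider a true observation at error $e$, and put $\rho=\tau\|e\|$. Given $(\tau,g)$, the value $F$ is normal with mean $g^\top\nabla D(\tau e)$ and variance

$$v(\rho)=2D-\|\nabla D\|^2=2-2\exp(-\rho^2/2)-\rho^2\exp(-\rho^2).$$

Its divergence from $\mathcal N(0,2)$, averaged over $g$, equals

$$\frac12\Big(D-1+\log\frac2{v(\rho)}\Big)\le\frac12\log\frac2{v(\rho)}.$$

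With $t=\exp(-\rho^2/2)$, we have $\rho^2t(1-t)\le v(\rho)\le2$. So the last logarithm is nonnegative, has a logarithmic singularity at $0$, and decays at a Gaussian rate. Consequently

$$A:=\frac12\int_0^\infty\log\frac2{v(\rho)}\,d\rho$$

is a finite absolute constant.

Averaging over $\tau$, each true observation contributes at most $A/(T\|e\|)\le2A/(TR)$. The chain rule gives $\mathrm{KL}(P\|Q)\le2AN/(TR)$. Comparing the two bounds yields $N\ge dTR\log2/(16A)$. □

### G. Proof for Theorem 5

Set $R'=3R/\sqrt\delta$. We first prove that, for some $c>0$,

$$\langle e,\mathbb Es\rangle\le-c\|e\|^2\qquad\text{for }\|e\|\le R',\ \|x^\star\|\le R. \tag{12}$$

*Step 1: independent phases.* Replace the phases $h_j\langle\xi,\theta\rangle$ by independent uniform phases, independent of $(\xi,\tau)$. The total phases $\varphi_j$ in (9) are then also independent and uniform.

Write $\xi=\rho u$ with $\|u\|=1$, and put $\gamma_j=-\sin\varphi_j$ and $z_j=\langle u,v_j-v_j^\star\rangle$. The gradient of a residual is

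$$a=\tau\rho W(\rho)\,\gamma\otimes u.$$

We use the identity $\cos\varphi-\cos(\varphi-t)=(1-\cos t)\cos\varphi-\sin t\sin\varphi$. Given $\sin\varphi_j$, the variable $\cos\varphi_j$ has mean zero. Hence

$$\mathbb E[F\mid\gamma,\xi,\tau]=a^\top m,\qquad m_j=c_j\frac{\sin(\tau\rho z_j)}{\tau\rho}\,u,\qquad \|m\|\le\|e\|.$$

Let $M=\mathbb E[(J^\top J+\mu I)^{-1}a_1a_1^\top\mid\xi_1,\tau_1]$. The conditional law of the gradients is invariant under signed permutations of the layers. It is also invariant under the reflection of $\mathbb R^2$ that fixes $u_1$. So $M=I\otimes M_0$, where $M_0$ commutes with that reflection. In addition, $M_0$ annihilates $u_1^\perp$. It follows that

$$M=\frac\ell{n_L}\,I\otimes u_1u_1^\top,\qquad \ell:=\operatorname{tr}M\in[0,1],$$

and hence $\mathbb Es=-(b/n_L)\,\mathbb E[\ell\,m]$.

A nonzero bilinear form in $(\gamma,u)$ vanishes with probability zero. Thus $b\le d$ gradients are almost surely linearly independent, and $J(J^\top J+\mu I)^{-1}J^\top\to I$ as $\mu\to0$. Since $\ell$ is the conditional mean of the first diagonal entry of this matrix, $\mathbb E[1-\ell]\to0$. This expectation does not depend on $x$.

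Averaging over $\tau$ gives

$$\mathbb E\langle e,m\rangle=\sum_jc_j^2\,\mathbb E\Big[z_j^2\,\frac{\operatorname{Si}(T\rho z_j)}{T\rho z_j}\Big],\qquad \operatorname{Si}(t)=\int_0^t\frac{\sin y}y\,dy.$$

The function $\operatorname{Si}(t)/t$ is continuous and positive, and its argument is bounded for $\|e\|\le R'$. Also $\sum_jc_j^2\,\mathbb Ez_j^2=\|e\|^2/2$. So $\mathbb E\langle e,m\rangle\ge c'\|e\|^2$ for some $c'>0$, and

$$\mathbb E[\ell\langle e,m\rangle]\ge\big(c'-\mathbb E[1-\ell]\big)\|e\|^2.$$

This proves (12) for independent phases and all sufficiently small $\mu$. Fix such a $\mu$.

*Step 2: finite baselines.* For a nonzero integer vector $n$ we have $\sum_jn_jh_j\ne0$. Therefore, for each $\xi\ne0$,

$$\mathbb E_\theta\exp\Big(i\sum_jn_jh_j\langle\xi,\theta\rangle\Big)\to0\qquad\text{as }\Theta\to\infty.$$

So the joint law of $\xi$, $\tau$ and the phases modulo $2\pi$ converges weakly to the law used in Step 1.

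Let $\bar J$ be the average of the Jacobian over the segment from $x^\star$ to $x$. The noise has mean zero, so

$$\mathbb Es=-\mathbb E\big[(J^\top J+\mu I)^{-1}J^\top\bar J\,\big]\,e.$$

The matrix in brackets is jointly continuous in $(x,x^\star)$ and the frequencies, lags and phases of the batch, all of which range over compact sets. Its expectation therefore converges uniformly in $(x,x^\star)$. After halving $c$, (12) holds for all $\Theta\ge\Theta_0$.

*Step 3: convergence.* The residuals have uniformly bounded second moments. As in Lemma 1, $\mathbb E\|s\|^2\le B'$ for a constant $B'$ independent of $x$ and $\Theta$. Take $S_0=5R^2/B'$.

Let $K$ be the first iteration with $\|e^k\|>R'$. By (12), the process

$$\|e^k\|^2+B'\sum_{i\ge k}\eta_i^2,$$

stopped at $K$, is a nonnegative supermartingale. Its initial value is at most $9R^2$. The maximal inequality gives $\mathbb P(K<\infty)\le9R^2/R'^2=\delta$.

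Before $K$, the conditional mean decrement of this process is at least $2c\eta_k\|e^k\|^2$. On $\{K=\infty\}$, the Robbins-Siegmund theorem shows that, almost surely, $\|e^k\|$ converges and $\sum\eta_k\|e^k\|^2<\infty$. Since $\sum\eta_k=\infty$, we conclude that $e^k\to0$. □
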